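# Unbiased Two-Stage Importance Sampling With Mixture Proposals: Finite-Sample and Minimax Theory

Claude

*Autonomous unpublished manuscript*

Importance sampling with $p$ proposals requires mixture proportions and control variate coefficients, which can be learned from a pilot sample. For a fixed problem, Li, Tan, and Chen obtained asymptotic normality with the best variance among proportions bounded away from zero. In this article, we construct a modified two-stage estimator that is exactly unbiased. We bound its mean squared error for every $p$ and every even budget $n$, assuming only that the equal mixture gives valid weights with finite variance. For a fixed problem and a slowly vanishing lower bound on the proportions, the estimator is asymptotically normal with the best variance over the whole simplex. This result extends to ratio estimators. With a fixed lower bound and finite fourth moments, its mean squared error exceeds the constrained optimum by at most $O(n^{-2})$; the earlier order was $O(n^{-3/2})$, for an approximation of the estimator. Finally, we consider classes defined by bounds on the weight tails, the optimal variance, and the optimal coefficients. When tuned to the class, the estimator attains the minimax order of excess error among all sequential procedures, provided that order is small. For fixed class constants, uniform efficiency is possible exactly when $p=o(n)$.

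KEY WORDS: Control variates; Cross-fitting; Minimax rate; Oracle inequality; Pilot samples.

## 1. INTRODUCTION

Importance sampling (IS) estimates an integral by reweighting draws from a proposal density. Two targets are considered here:

1. $Z=\int\pi(x)dx$, where $\pi$ is integrable and may change sign.
2. $\mu=\int h(x)\pi(x)dx/Z$, where $\pi$ is an unnormalized density.

A single proposal often fails to cover both the modes and the tails of an integrand. Hesterberg (1995) and Veach and Guibas (1995) therefore pooled draws from several proposals. Owen and Zhou (2000) added the proposal densities as control variates, and Tan (2004) gave a likelihood estimator with the same asymptotic variance. That variance depends on the mixture proportions.

Li, Tan, and Chen (2013), hereafter LTC, selected the proportions from a pilot sample. Their main theorem states that this attains the smallest asymptotic variance among proportions above a fixed floor. Their theory keeps the proposals fixed, and its higher-order part concerns a truncated expansion of the estimator. It does not bound the actual mean squared error (MSE) or say how many proposals a given budget can support.

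Later work treats parts of these questions. He and Owen (2014) studied the jointly convex optimization of proportions and coefficients and bounded the cost of a floor. Henderson and Pasupathy (2026) studied joint optimization of control variates and a general sampling law. Portier and Segers (2019) let the number of control variates grow under a fixed sampling law, and Leluc et al. (2022) bounded the error of control variates under a given adaptive policy. Borsos et al. (2019) learned mixture proportions sequentially, with bounded adversarial losses and no control variates. Their average excess variance decays as $n^{-1/5}$, up to logarithms. For disjoint strata and light-tailed noise, Carpentier and Munos (2012) found the minimax excess $p^{1/3}n^{-4/3}$ up to a logarithm, using sequential sampling and a surrogate for the MSE.

In this article, we modify both stages of LTC's procedure and prove a finite-sample bound on the actual MSE (Theorem 1). The proposals may overlap arbitrarily, and the weights need only a finite variance. The analysis strengthens LTC's main theorem by removing the floor from the limit and, under a condition on that bound, allowing $p$ to grow (Theorem 2). For a fixed floor and finite fourth moments, it improves their second-order term from $n^{-3/2}$ to $n^{-2}$ (Theorem 3). Over explicit classes of problems, a lower bound for all sequential procedures matches Theorem 1 up to constants (Theorem 4). These results concern the modified estimator, not LTC's original ones.

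Section 2 fixes notation and reviews the earlier result. Section 3 gives the procedure and its properties. Section 4 treats ratio estimators, and Section 5 summarizes. Proofs are in the Appendix.

## 2. REVIEW OF MIXTURE IS

### 2.1 Mixture Proposals With Control Variates

Let $q_1,\dots,q_p$ be probability densities, $p\ge2$. For $v\in\mathbb R^p$, write $q_v=\sum_kv_kq_k$. Let $u=(1/p,\dots,1/p)$ and $\bar q=q_u$. Integrals against $\bar q$, $q_k$, and $q_\alpha$ are written $Pf$, $Q_kf$, and $Q_\alpha f$. Put
$$y=\pi/\bar q,\qquad a_k=q_k/\bar q,\qquad a_v=q_v/\bar q .$$
We assume throughout:

(C1) $\pi(x)=0$ wherever $\bar q(x)=0$.

(C2) $Py^2<\infty$.

These are equivalent to LTC's support and finite-variance conditions.

Let $\Theta_+$ be the set of pairs $\theta=(\alpha,\beta)$, where $\alpha$ is a positive probability vector and $\beta\in\mathbb R^p$. Put $\phi_\theta=(\pi-q_\beta)/q_\alpha$. If $X\sim q_\alpha$, then $\sum_k\beta_k+\phi_\theta(X)$ is unbiased for $Z$, with variance at most
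$$V(\theta)=\int\frac{(\pi-q_\beta)^2}{q_\alpha}\,dx .$$
The asymptotic variance of the regression and likelihood estimators is $\sigma_Z^2(\alpha)=\min_\beta V(\alpha,\beta)$, because $q_\alpha$ and the differences $q_k-q_1$ span the same space as the proposals. Define
$$\Theta_\delta=\{\theta\in\Theta_+:\min_k\alpha_k\ge\delta/p\},\qquad \sigma_\delta^2=\min_{\Theta_\delta}V,\qquad\sigma_0^2=\inf_{\Theta_+}V .$$
The minimum exists since $V(\theta)\ge P(y-a_\beta)^2/p$. Also,
$$V(\delta u+(1-\delta)\alpha,\beta)\le V(\alpha,\beta)/(1-\delta).\tag{1}$$
Thus $\sigma_\delta\downarrow\sigma_0$ as $\delta\downarrow0$, and allowing zero proportions cannot improve on $\sigma_0^2$.

### 2.2 The Earlier Two-Stage Result

In this notation, LTC's Theorem 1 gives the limit $N(0,\sigma_\delta^2)$ for fixed $\delta$, provided $\pi$ is not in the span of the proposals. Their Theorem 2 also assumes an interior optimum and a fourth-moment-type condition. It gives MSE $\sigma_\delta^2/n+O(n^{-3/2})$ for the truncated expansion, at the best pilot size. The floor can bind: it does so in four of the eight settings of their Table 3.

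Their proof uses strict convexity of $\sigma_Z^2$, which can fail under their conditions. On $[0,3]$, take
$$q_1=\tfrac12 1_{[0,2]},\qquad q_2=\tfrac12 1_{[1,3]},\qquad\pi=1_{[1,2]}.$$
The function $\psi=2\pi-1$ has $\psi^2=1$, $Q_1\psi=Q_2\psi=0$, and $\int\pi\psi=1$. The Cauchy–Schwarz inequality gives $V\ge1$, while $V(\alpha,\alpha)=1$. So $\sigma_Z^2$ is constant. Our arguments do not need a unique optimum or convergence of the estimated proportions.

## 3. TWO-STAGE PROCEDURE

### 3.1 The Algorithm

Let the budget $n$ be even. Choose $0<\delta\le1/2$ and $0<\varepsilon\le\delta/4$, and set
$$m=\lfloor\delta n/2\rfloor,\qquad\Lambda=108p^2/\varepsilon .$$
Below, $\|\cdot\|$ is the Euclidean norm.

1. **First stage.** Draw two independent pilots $\mathcal S_1,\mathcal S_2$, each of $m$ iid points from $\bar q$. For $j=1,2$, let $\hat\theta_j=(\hat\alpha_j,\hat\beta_j)$ minimize over $\Theta_\delta$
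$$\Big\{\sum_{x\in\mathcal S_j}\frac{[\pi(x)-q_\beta(x)]^2}{q_\alpha(x)\bar q(x)}+\Lambda\|\beta\|^2\Big\}\prod_{k=1}^p\alpha_k^{-\varepsilon/p}.\tag{2}$$
If $\pi$ vanishes on $\mathcal S_j$, take $\hat\theta_j=(u,0)$.

2. **Second stage.** Independently for $j=1,2$, draw a sample $\mathcal T_j$ of $n/2-m$ iid points from the mixture with proportions
$$\alpha_j^+=\frac{(n/2)\hat\alpha_j-mu}{n/2-m}.$$
Return
$$\hat Z=\frac12\sum_{j=1}^2\Big\{\sum_{k=1}^p\hat\beta_{jk}+\frac2n\sum_{x\in\mathcal S_{3-j}\cup\mathcal T_j}\phi_{\hat\theta_j}(x)\Big\},\tag{3}$$
where points are counted with multiplicity.

The reasons for these choices are as follows.

(i) *Pooling.* The floor makes $\alpha_j^+$ nonnegative. The pooled sample $\mathcal S_{3-j}\cup\mathcal T_j$ then has average density exactly $q_{\hat\alpha_j}$. Correcting the allocation in this way was suggested in LTC's Remark 3. A related second-order benefit of pooling in Poisson subsampling is studied in arXiv:2612.11341.

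(ii) *Two pilots.* Each pilot is evaluated with parameters fitted to the other. Such splitting is a familiar way to remove the bias of control variates (Avramidis and Wilson 1993).

(iii) *The criterion.* The sum in (2) is essentially LTC's criterion. The ridge term and the product limit the influence of any one observation. The product acts as a scale-free logarithmic barrier; He and Owen (2014) used such a barrier for numerical purposes. Unless $\pi$ vanishes on the pilot, exactly one point satisfies the first-order conditions for (2) (Lemma 2). Multiplying $\pi$ by a positive constant multiplies $\hat Z$ by that constant.

### 3.2 Theoretical Properties

#### 3.2.1 Finite-Sample Properties

For $t>0$, define
$$K(t)=\inf_{v\in[0,\infty)^p}\Big\{P(y^2-a_v)_++t\sum_kv_k\Big\}.\tag{4}$$
This function is nondecreasing, and $K(ct)\le cK(t)$ for $c\ge1$. If $Q_k(A)\le t$ for every $k$, then $P(y^21_A)\le K(t)$. So $K$ bounds the second moment carried by a region that every proposal rarely visits.

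**Theorem 1.** Assume (C1) and (C2), and let
$$W=(1+13\varepsilon)\min_{\theta\in\Theta_\delta}\Big\{V(\theta)+\frac{216p^2\|\beta\|^2}{\varepsilon\delta n}\Big\}+\frac6\delta K\Big(\frac{36p}{\varepsilon n}\Big).$$
For all $p,n,\delta,\varepsilon$ as in Section 3.1,
$$E\hat Z=Z\qquad\text{and}\qquad nE(\hat Z-Z)^2\le\sigma_\delta^2+2(W-\sigma_\delta^2).$$

*Remark 1.* Taking $v=cu$ in (4) gives $K(t)\le P(y^2-c)_++ct$. Hence (C2) alone implies $K(t)\to0$ as $t\to0$. If $P|y|^r\le R^r$ with $r>2$, the choice $c=R^2t^{-2/r}$ gives $K(t)\le2R^2t^{1-2/r}$. If $|\pi|\le q_w$ for a nonnegative vector $w$, the choice $v_k=pw_k^2$ gives $K(t)\le p\|w\|^2t$.

#### 3.2.2 First-Order Properties

**Theorem 2.** Assume (C1) and (C2), and let $n\to\infty$ and $\delta\to0$.

(a) Let $\pi$ and the proposals be fixed. If $\varepsilon=\delta/4$ and $n\delta^2\to\infty$, then
$$\sqrt n(\hat Z-Z)\xrightarrow{\mathcal L}N(0,\sigma_0^2).$$

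(b) Let $\pi$, $p$, and the proposals vary with $n$. If $\sigma_0>0$ and $W/\sigma_0^2\to1$, then
$$nE(\hat Z-Z)^2/\sigma_0^2\to1\qquad\text{and}\qquad\sqrt n(\hat Z-Z)/\sigma_0\xrightarrow{\mathcal L}N(0,1).$$

*Remark 2.* In part (a), one tuning sequence, such as $\delta=n^{-1/3}$, serves every problem satisfying (C1) and (C2). For a fixed problem with $\sigma_0>0$, part (b) applies with $\varepsilon=\delta/4$ if $\delta$ decreases slowly enough. By Remark 1, $\delta=1/\log n$ suffices whenever $y$ has a finite moment of some order above two.

#### 3.2.3 High-Order Properties

We next keep the floor fixed, as LTC did.

**Theorem 3.** Let $\pi$, the proposals, and $\delta\in(0,1/2]$ be fixed. Assume (C1) and

(C3) $Py^4<\infty$.

Take $\varepsilon=n^{-1/2}$. There is a constant $C$, depending on the problem and on $\delta$, such that for all even $n\ge16/\delta^2$,
$$E(\hat Z-Z)^2\le\frac{\sigma_\delta^2}{n}+\frac C{n^2}.$$

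*Remark 3.* The optimum may be nonunique or lie on the floor. If it lies strictly above the floor, as in LTC's Theorem 2, convexity gives $\sigma_\delta=\sigma_0$. Under (C1) and (C2) alone, Theorem 1 still gives $\limsup nE(\hat Z-Z)^2\le\sigma_\delta^2$ for this tuning.

#### 3.2.4 Minimax Properties

The constant in Theorem 3 is not uniform over problems. For a uniform comparison with $\sigma_0^2$, fix $R\ge1$ and $0<\gamma\le1$. Let $\mathcal F(p,R,\gamma)$ contain all $(\pi,q_1,\dots,q_p)$ that satisfy (C1), (C2), and
$$K(t)\le R^2t^\gamma\quad(0<t\le1),\qquad \sigma_0^2=\inf\{V(\theta):\theta\in\Theta_+,\ p\|\beta\|^2\le R^2\}\le1 .$$
Put
$$\Delta=\{R^2(p/n)^\gamma\}^{1/(2+\gamma)}.$$

**Theorem 4.** (a) Suppose $\Delta\le1/2$, and take $\delta=\Delta$ and $\varepsilon=\Delta/4$. There is a numerical constant $C$ such that, throughout $\mathcal F(p,R,\gamma)$,
$$W\le\sigma_0^2+C\Delta\qquad\text{and}\qquad nE(\hat Z-Z)^2\le\sigma_0^2+C\Delta .$$

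(b) There are $c>0$ and $n_1$, depending only on $\gamma$, with the following property. For all $p\ge2$, $R\ge1$, and $n\ge n_1$, there are $p$ proposals on $[0,1]$ such that every estimator $\tilde Z$ based on $n$ evaluations of $\pi$ satisfies
$$\sup_\pi\{nE(\tilde Z-Z)^2-\sigma_0^2\}\ge c\min(1,\Delta).$$
The supremum is over nonnegative $\pi$ that, with these proposals, belong to $\mathcal F(p,R,\gamma)$. The estimator may be biased and randomized, and it may choose its evaluation points sequentially in any way.

*Remark 4.* For fixed $R$ and $\gamma$, the worst-case excess can be made to vanish if and only if $p=o(n)$. In that case Theorem 2(b) also gives asymptotic normality, provided $\sigma_0$ stays away from zero. When $\Delta\le1/2$, additional stages cannot improve the worst-case order. For fixed $R$, that order is $(p/n)^{1/3}$ at $\gamma=1$, which covers bounded weights. It is $(p/n)^{(r-2)/(3r-2)}$ at $\gamma=1-2/r$, which covers bounded $r$th moments.

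*Remark 5.* For proposals with disjoint supports, the restriction on $\beta$ is automatic. The optimal coefficients are then $\beta_k=Q_ky/p$, so $p\|\beta\|^2\le Py^2=K(1)$. For nearly collinear proposals it is a real restriction, and Theorem 1 trades variance against coefficient size.

## 4. EXTENSION TO RATIO ESTIMATORS

To estimate $\mu$, draw $n'=2\lceil n^{2/3}\rceil$ further points from $\bar q$ in the first stage. Let $\tilde Z$ and $\tilde\mu$ be the ordinary IS and ratio estimators from these points. Apply Section 3.1, with budget $n-n'$, to the integrand $(h-\tilde\mu)\pi$, and call the result $\hat I$. Set
$$\hat\mu=\tilde\mu+\hat I/\tilde Z,$$
with $\hat\mu=0$ if $\tilde Z=0$. There are still only two sampling stages.

**Theorem 5.** Let the problem be fixed, with $Z>0$, and suppose (C1) and (C2) hold for both $\pi$ and $h\pi$. With the tuning of Theorem 2(a),
$$\sqrt n(\hat\mu-\mu)\xrightarrow{\mathcal L}N\Big(0,\ \frac1{Z^2}\inf_{\theta\in\Theta_+}\int\frac{[(h-\mu)\pi-q_\beta]^2}{q_\alpha}\,dx\Big).$$

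This is the infimum, over the whole simplex, of the variance function in LTC's Theorem 3. We do not claim unbiasedness or an MSE bound for $\hat\mu$.

## 5. SUMMARY

A penalized pilot criterion and a cross-fitted pooled estimator improve the two-stage theory in four respects. First, the estimator of $Z$ is unbiased and has a finite-sample MSE bound under finite variance. Second, the limiting variance is optimal over the whole simplex. Third, with a fixed floor and finite fourth moments, the excess MSE is at most $O(n^{-2})$. Fourth, two stages attain the minimax order over $\mathcal F(p,R,\gamma)$ when $\Delta\le1/2$.

The minimax tuning uses $R$ and $\gamma$. The ridge term gives up the exact finite-sample integration of linear combinations of the proposals. The numerical constants have not been optimized, and no simulations are reported.

## APPENDIX. PROOF OF RESULTS

We use $a_k\ge0$, $\sum_ka_k=p$, and $\delta\le a_\alpha\le p$ on $\Theta_\delta$. By Cauchy–Schwarz,
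$$a_\beta^2\le p\sum_k\beta_k^2a_k\le p^2\|\beta\|^2.\tag{A.1}$$
Let $\ell_\theta=(y-a_\beta)^2/a_\alpha$, so that $V(\theta)=P\ell_\theta=Q_\alpha\phi_\theta^2$. Expanding a square gives the pointwise identity
$$\ell_{\tilde\theta}=\ell_\theta+\langle\nabla\ell_\theta,\tilde\theta-\theta\rangle+a_{\tilde\alpha}(\phi_{\tilde\theta}-\phi_\theta)^2,\tag{A.2}$$
where
$$\langle\nabla\ell_\theta,\tilde\theta-\theta\rangle=-2\phi_\theta a_{\tilde\beta-\beta}-\phi_\theta^2a_{\tilde\alpha-\alpha},\qquad a_{\tilde\alpha}(\phi_{\tilde\theta}-\phi_\theta)=-a_{\tilde\beta-\beta}-\phi_\theta a_{\tilde\alpha-\alpha}.$$
Let $\mathbf e_k$ be the $k$th unit vector. The first lemma is analogous to the equivalence theorems of optimal design.

**Lemma 1.** (a) Let $\theta_\delta$ minimize $V$ on $\Theta_\delta$. Put $f_\delta=\phi_{\theta_\delta}$ and $\lambda(\theta)=P\langle\nabla\ell_{\theta_\delta},\theta-\theta_\delta\rangle$. On $\Theta_\delta$, the function $\lambda$ is nonnegative and does not depend on $\beta$, and
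$$V(\theta)-\sigma_\delta^2=\lambda(\theta)+Q_\alpha(\phi_\theta-f_\delta)^2.$$

(b) There is $\psi\in L^2(P)$, with $Q_k\psi=0$ and $Q_k\psi^2\le\sigma_0^2$ for all $k$, such that on $\Theta_+$
$$V(\theta)-\sigma_0^2=Q_\alpha(\phi_\theta-\psi)^2+(\sigma_0^2-Q_\alpha\psi^2).$$

*Proof.* Integrating (A.2) gives the identity in (a). Its last term is $O(\|\theta-\theta_\delta\|^2)$, so optimality along line segments gives $\lambda\ge0$. Since $\beta$ is unrestricted, the affine function $\lambda$ cannot depend on it. Thus $Q_kf_\delta=0$ for all $k$, and consequently $P(yf_\delta)=\sigma_\delta^2$.

Now $\lambda\ge0$ reads $Q_\alpha f_\delta^2\le\sigma_\delta^2$. Taking $\alpha=\delta u+(1-\delta)\mathbf e_k$ gives $Q_kf_\delta^2\le\sigma_\delta^2/(1-\delta)$. So $f_\delta$ is bounded in $L^2(P)$ as $\delta\downarrow0$. Let $\psi$ be a weak subsequential limit. Since $y\in L^2(P)$ and each $a_k$ is bounded, $Q_k\psi=0$, $Q_k\psi^2\le\sigma_0^2$, and $P(y\psi)=\sigma_0^2$. Hence $Q_\alpha(\phi_\theta\psi)=\sigma_0^2$, which gives (b). □

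For a sample $x_1,\dots,x_N$, let $L(\theta)=\sum_i\ell_\theta(x_i)+\Lambda\|\beta\|^2$. Let $\theta$ minimize (2) for this sample; a minimizer exists by coercivity. Write
$$M=L(\theta),\quad \ell_i=\ell_\theta(x_i),\quad\phi_i=\phi_\theta(x_i),\quad r_i=(y-a_\beta)(x_i).$$
The first-order condition is that, for all $\tilde\theta\in\Theta_\delta$,
$$\langle\nabla L(\theta),\tilde\theta-\theta\rangle\ge\varepsilon M\,U(\tilde\alpha,\alpha),\qquad U(\tilde\alpha,\alpha)=\frac1p\sum_k\frac{\tilde\alpha_k}{\alpha_k}-1.\tag{A.3}$$
Note that $0\le1+U\le1/\delta$. By convexity of $L$,
$$L(\tilde\theta)\ge M\{1+\varepsilon U(\tilde\alpha,\alpha)\}\ge(1-\varepsilon)M.\tag{A.4}$$
With $\tilde\beta=\beta$, (A.3) gives $\sum_i\phi_i^2a_{\tilde\alpha}(x_i)\le(1+\varepsilon)M$. Taking $\tilde\alpha=(u+\mathbf e_k)/2$ and using $\varepsilon\le1/8$, we obtain
$$\sum_i\phi_i^2a_k(x_i)\le\tfrac94M\qquad(k=1,\dots,p).\tag{A.5}$$

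The next two lemmas follow the leave-one-out approach of Bousquet and Elisseeff (2002) and Koren and Levy (2015). The loss here is unbounded and need not be exp-concave, so we derive the stability estimate directly.

**Lemma 2.** If $M>0$, then $\theta$ is the only point satisfying the first-order condition. Moreover, let $\theta^{(i)}$ be the fit with $x_i$ deleted, and put
$$\eta=\frac{p^2}{\Lambda}=\frac{\varepsilon}{108},\qquad\nu_i=2\eta\phi_i^2+\varepsilon\ell_i,\qquad\omega_i=\min\Big\{1,\frac{8p\delta\phi_i^2}{\varepsilon M}\Big\}.$$
Then
$$\ell_{\theta^{(i)}}(x_i)\le\ell_i+9\nu_i+3r_i^2\omega_i/\delta .$$

*Proof.* Drop the index $i$, and use primes for quantities at $\theta'=\theta^{(i)}$. Thus $a=a_\alpha(x_i)$, $a'=a_{\alpha'}(x_i)$, and $\ell'=r'^2/a'$. Let $L^-$ be $L$ without its $i$th term. Put
$$M'=L^-(\theta'),\quad d=r'-r,\quad J=\Lambda\|\beta-\beta'\|^2,\quad G=2\phi d+\phi^2(a-a').$$
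Let $U=U(\alpha,\alpha')$, $U'=U(\alpha',\alpha)$, and
$$D=U+U'=\frac1p\sum_k\frac{(\alpha_k-\alpha_k')^2}{\alpha_k\alpha_k'}.$$

By (A.4) for the reduced sample, $M-\ell\ge M'(1+\varepsilon U)$. Expanding $L^-$ at $\theta$ by (A.2) and using (A.3) gives
$$M'\ge M-\ell+\varepsilon MU'-G+J .$$
Eliminating $M'$ and using $U'\ge-1$, we get
$$J+\varepsilon(M-\ell)\Big\{D-\frac{\varepsilon U^2}{1+\varepsilon U}\Big\}\le G+\varepsilon\ell .$$
By Cauchy–Schwarz, $U^2\le D(1+U)\le D/\delta$. Since $\varepsilon/\delta\le1/4$ and $1+\varepsilon U\ge7/8$, it follows that
$$J+\tfrac12\varepsilon(M-\ell)D\le G+\varepsilon\ell.\tag{A.6}$$
For two points satisfying the first-order condition for the same sample, this argument applies with $\ell=G=0$. It gives $J=D=0$, which proves uniqueness.

Let $g=(a/a'-1)_+$. Cauchy–Schwarz gives
$$(a-a')^2\le pD\sum_k\alpha_k\alpha_k'a_k(x_i)^2\le pD\,aa',$$
so $pD\ge g^2/(1+g)$. By (A.1), $d^2\le\eta J$. Also, $\phi^2(a-a')\le\ell g/(1+g)$ and $2\phi d\le d^2/(2\eta)+2\eta\phi^2$. Therefore (A.6) yields
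$$\frac{d^2}{2\eta}+\frac{\varepsilon(M-\ell)}{2p}\,\frac{g^2}{1+g}\le\frac{\ell g}{1+g}+\nu.\tag{A.7}$$

Since $1/a'\le(1+g)/a\le1/\delta$,
$$\ell'\le\frac{(r+d)^2}{a}+\frac{2(r^2+d^2)g}{a}\le\ell+2\phi d+2\ell g+\frac{2d^2}\delta .$$
Use $2\phi d\le2\nu+d^2/(4\eta)$, then $2/\delta\le1/(4\eta)$, and then (A.7). This gives
$$\ell'\le\ell+3\ell g+3\nu .$$

It remains to show $\ell g\le2\nu+r^2\omega/\delta$. Always $\ell g=r^2g/a\le r^2/\delta$, so we may assume $\omega<1$ and $\ell g>2\nu$. Then
$$\ell\le p\phi^2\le\varepsilon M/(8\delta)\le M/2 .$$
Moreover, $\nu\le(2\eta/\delta+\varepsilon)\ell\le\ell/2$, so $(1+g)\nu\le\ell g$. Multiplying (A.7) by $1+g$ gives $\varepsilon Mg^2/(4p)\le2\ell g$. Hence $\ell g\le8p\ell^2/(\varepsilon M)=r^2\omega/\delta$. □

In particular, the fit is a measurable, symmetric function of the sample. Below, $\hat\theta$ denotes the fit from one pilot.

**Lemma 3.** For a measurable set $A$, let $K_A$ be (4) with $y^21_A$ in place of $y^2$. Let $W_A$ be $W$ with $K_A$ in place of $K$. Then $E\,P(\ell_{\hat\theta}1_A)\le W_A$. In particular, $EV(\hat\theta)\le W$.

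*Proof.* Take $N=m+1$ iid points from $P$, and suppose first that $M>0$. Averaging (A.5) over $k$ gives $\sum_i\phi_i^2\le9M/4$, so $9\sum_i\nu_i\le10\varepsilon M$. Inequality (A.5) also gives
$$\sum_i\omega_ia_k(x_i)\le18p\delta/\varepsilon .$$
By (A.1), therefore,
$$\frac6\delta\sum_i\omega_ia_\beta(x_i)^2\le\Lambda\|\beta\|^2=M-\sum_i\ell_i .$$
For any nonnegative $v$, we have $r_i^2\le2y(x_i)^2+2a_\beta(x_i)^2$ and $y^21_A\le(y^21_A-a_v)_++a_v$. Summing Lemma 2 over the points in $A$ now gives
$$\sum_i(\ell_{\theta^{(i)}}1_A)(x_i)\le(1+10\varepsilon)M+\frac6\delta\Big\{\sum_i(y^21_A-a_v)_+(x_i)+\frac{18p\delta}\varepsilon\sum_kv_k\Big\}.$$
If $M=0$, the left side is zero and this still holds.

The left side has expectation $N\,E\,P(\ell_{\hat\theta}1_A)$. By (A.4), $EM\le\{NV(\tilde\theta)+\Lambda\|\tilde\beta\|^2\}/(1-\varepsilon)$ for every fixed $\tilde\theta\in\Theta_\delta$. Divide by $N\ge\delta n/2$, use $(1+10\varepsilon)/(1-\varepsilon)\le1+13\varepsilon$, and optimize over $\tilde\theta$ and $v$. □

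**Lemma 4.** Fix the problem, and let $V_B(\theta)=P(\ell_\theta1_{\{|y|\le B\}})$. For every $C<\infty$, the difference $V(\theta)-V_B(\theta)$ tends to zero as $B\to\infty$, uniformly over $\theta\in\Theta_+$ with $V_B(\theta)\le C$.

*Proof.* Let $B_i\to\infty$ and $V_{B_i}(\theta_i)\le C$. It suffices to prove convergence along a subsequence. For large $B_0$, the form $f\mapsto P(f^21_{\{|y|\le B_0\}})$ is positive definite on the span of the $a_k$ in $L^2(P)$. Eventually
$$P\{(y-a_{\beta_i})^21_{\{|y|\le B_0\}}\}\le pC .$$
By equivalence of norms, $|a_{\beta_i}|\le c$ almost everywhere, for some constant $c$. On $\{|y|>2c\}$ we then have $y^2/4\le(y-a_{\beta_i})^2\le9y^2/4$.

Pass to a subsequence along which the vectors $\alpha_i$ converge to some $\alpha$ in the closed simplex. Fatou's lemma gives $P(y^21_{\{|y|>2c\}}/a_\alpha)\le4C$. Eventually $\alpha_i\ge\alpha/2$ coordinatewise, so
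$$V(\theta_i)-V_{B_i}(\theta_i)\le\tfrac92P(y^21_{\{|y|>B_i\}}/a_\alpha)\to0.\qquad\square$$

**Proof of Theorem 1.** Write $\hat\phi_j=\phi_{\hat\theta_j}$, and define
$$G_j(f)=\sum_{x\in\mathcal S_j}\{f(x)-Pf\},\qquad H_j(f)=G_{3-j}(f)+\sum_{x\in\mathcal T_j}\{f(x)-Q_{\alpha_j^+}f\}.$$
We have $mP+(n/2-m)Q_{\alpha_j^+}=(n/2)Q_{\hat\alpha_j}$ and $Q_{\hat\alpha_j}\hat\phi_j=Z-\sum_k\hat\beta_{jk}$. Hence
$$n(\hat Z-Z)=H_1(\hat\phi_1)+H_2(\hat\phi_2).$$
For $f$ determined by $\mathcal S_j$,
$$E\{H_j(f)\mid\mathcal S_j\}=0,\qquad E\{H_j(f)^2\mid\mathcal S_j\}\le(n/2)Q_{\hat\alpha_j}f^2.\tag{A.8}$$
With Lemma 3, this proves square integrability and unbiasedness.

Given both pilots, the two second-stage sums are independent and centered. So
$$E\{H_1(\hat\phi_1)H_2(\hat\phi_2)\}=E\{G_2(\hat\phi_1)G_1(\hat\phi_2)\}=E\{G_2(\hat\phi_1-f_\delta)\,G_1(\hat\phi_2-f_\delta)\}.$$
For the last equality, $G_2(f_\delta)G_1(\hat\phi_2)$ has mean zero given $\mathcal S_2$, and $G_2(\hat\phi_1-f_\delta)G_1(f_\delta)$ has mean zero given $\mathcal S_1$. By Cauchy–Schwarz, symmetry, and Lemma 1(a), the cross moment is at most
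$$mE\,P(\hat\phi_1-f_\delta)^2\le\tfrac n2E\,Q_{\hat\alpha_1}(\hat\phi_1-f_\delta)^2\le\tfrac n2\{EV(\hat\theta)-\sigma_\delta^2\}.$$
Together with (A.8), this gives
$$nE(\hat Z-Z)^2\le\sigma_\delta^2+2\{EV(\hat\theta)-\sigma_\delta^2\}.\tag{A.9}$$
Lemma 3 completes the proof. □

**Proof of Theorem 2.** In part (b), rescale $\pi$ so that $\sigma_0=1$. Let $\psi$ be as in Lemma 1(b). We first show that asymptotic normality follows from
$$V(\hat\theta)\xrightarrow{P}\sigma_0^2,\qquad Q_{\hat\alpha}(\psi^21_{\{|\psi|>t\sqrt n\}})\xrightarrow{P}0\quad\text{for each }t>0.\tag{A.10}$$
Under (A.10), Lemma 1(b) and (A.8) give $H_j(\hat\phi_j-\psi)=o_p(\sqrt n)$ and $Q_{\hat\alpha_j}\psi^2\to\sigma_0^2$ in probability. The sum $H_1(\psi)+H_2(\psi)$ is the sum of $\psi$ over all $n$ points. Its pilot part has variance at most $\delta n\sigma_0^2=o(n)$. Given the pilots, the remaining terms are independent and centered, with total variance
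$$\sum_j\{(n/2)Q_{\hat\alpha_j}\psi^2-mP\psi^2\}=n\sigma_0^2+o_p(n).$$
The second part of (A.10) implies their Lindeberg condition. The Lindeberg–Feller theorem, applied conditionally, gives the normal limit.

(a) Here $\psi$ is fixed and $Q_{\hat\alpha}\le pP$, so the second part of (A.10) holds. Apply Lemma 3 with $A=\{|y|\le B\}$ and $B=(n\delta^2)^{1/4}$. Since $K_A(t)\le B^2t$, the last term of $W_A$ is at most $864pB^2/(n\delta^2)\to0$. Each fixed $\theta\in\Theta_+$ is eventually in $\Theta_\delta$, and its ridge term tends to zero. Hence
$$\limsup EV_B(\hat\theta)\le\sigma_0^2.\tag{A.11}$$
Markov's inequality and Lemma 4 give $V(\hat\theta)-V_B(\hat\theta)\to0$ in probability. Since $V\ge\sigma_0^2$, the bounded variable $\{\sigma_0^2-V_B(\hat\theta)\}_+$ tends to zero in mean. With (A.11), this gives $E|V_B(\hat\theta)-\sigma_0^2|\to0$, and (A.10) follows.

(b) We have $V(\hat\theta)\ge1$ and $EV(\hat\theta)\le W\to1$, which gives the first part of (A.10). Let $A=\{|\psi|>t\sqrt n\}$ and $\tau=1/(t^2n)$. Then $Q_k(A)\le\tau$ for every $k$. By Lemma 1(b) and (A.1),
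$$Q_{\hat\alpha}(\psi^21_A)\le2\{V(\hat\theta)-1\}+\frac4\delta\{K(\tau)+p\|\hat\beta\|^2\tau\}.$$
The first term of $W$ is at least 1, so $K(\tau)/\delta\le\max(1,t^{-2})(W-1)\to0$. By (A.4), $\Lambda E\|\hat\beta\|^2\le\delta nW/2$. Hence $E(p\|\hat\beta\|^2\tau/\delta)\le\varepsilon W/t^2\to0$. This proves (A.10).

Finally, Theorem 1 gives $\limsup nE(\hat Z-Z)^2\le1$. The normal limit and Fatou's lemma give the matching lower limit. □

**Proof of Theorem 3.** By (A.9), it suffices to show that $X=V(\hat\theta)-\sigma_\delta^2$ has mean $O(1/n)$. Constants $C$ depend only on the problem and $\delta$.

Put $\Gamma=\nabla\ell_{\theta_\delta}$ and $e_\theta=a_\alpha(\phi_\theta-f_\delta)$. By (C3), $P\|\Gamma\|^2<\infty$. The function $e_\theta$ is affine in $\theta$ and lies in the finite-dimensional space
$$\mathcal E=\mathrm{span}\{a_k,\ f_\delta a_k:k\le p\}\subset L^2(P).$$
By Lemma 1(a), the minimizers of $V$ form the polyhedron
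$$\Theta^*=\{\theta\in\Theta_\delta:\ e_\theta=0\text{ in }L^2(P),\ \lambda(\theta)=0\}.$$

Hoffman's (1952) theorem states that the distance to the nonempty solution set of a fixed finite system of linear equations and inequalities is at most a constant times the norm of the constraint violations. Let $\theta^\circ$ be the point of $\Theta^*$ nearest to $\hat\theta$, and let $\rho=\|\hat\theta-\theta^\circ\|$. Since $\lambda$ is bounded on $\Theta_\delta$,
$$\rho^2\le C\{Pe_{\hat\theta}^2+\lambda(\hat\theta)^2\}\le CX.\tag{A.12}$$

We next bound $\beta^\circ$. The ridge term makes $\hat\beta$ almost surely orthogonal to $\mathcal N=\{\beta:Pa_\beta^2=0\}$. The set $\Theta^*$ is invariant under translation of $\beta$ by $\mathcal N$, so $\beta^\circ\perp\mathcal N$ too. As $P(y-a_{\beta^\circ})^2\le p\sigma_\delta^2$, we get $\|\beta^\circ\|\le C$.

Let $P_m$ be the pilot's empirical distribution and $M=L(\hat\theta)$. By (A.4), $M\le2mP_my^2$ and $L(\hat\theta)-L(\theta^\circ)\le C\varepsilon M\rho$. Also, $\|\beta^\circ\|^2-\|\hat\beta\|^2\le C\rho$. Expand both losses around $\theta_\delta$ by (A.2). Since $\mathcal E$ has finitely many generators, $e_{\theta^\circ}$ almost surely vanishes on the pilot. We obtain
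$$P_m(e_{\hat\theta}^2/a_{\hat\alpha})+\lambda(\hat\theta)\le C\zeta\rho,\qquad\zeta=\|(P_m-P)\Gamma\|+(\varepsilon M+\Lambda)/m.\tag{A.13}$$
Because $m$ is of order $n$ and $\varepsilon=n^{-1/2}$, (C3) gives $E\zeta^2\le C/n$.

Let $\mathcal G$ be the event that $P_me^2\ge Pe^2/2$ for all $e\in\mathcal E$. On $\mathcal G$, the left side of (A.13) is at least $\delta X/(2p)$. So (A.12) gives $X\le C\zeta^2$ there.

For the complement, let $b$ be a vector whose entries form an orthonormal basis of $\mathcal E$. Choose $B$ with $P(bb^T1_{\{\|b\|\le B\}})\succeq\frac34I$. Hoeffding's inequality, applied to each entry of this truncated matrix, gives $\Pr(\mathcal G^c)\le Ce^{-cm}$ for some $c>0$. Moreover,
$$X\le\frac2\delta(Py^2+p^2\|\hat\beta\|^2)\le C(1+M),$$
so $EX^2\le Cn^2$. By Cauchy–Schwarz, $E(X1_{\mathcal G^c})\le Cne^{-cm/2}$. Thus $EX\le C/n$. □

**Proof of Theorem 4.** (a) Put $t=p/(\delta n)$. Then $R^2t^\gamma=\Delta^2$, so $t\le1$ and $R^2t\le\Delta^2$. Also, $K(144t)\le144\Delta^2$. Applying (1) to points with $p\|\beta\|^2\le R^2$ gives
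$$W\le(1+13\Delta/4)\{\sigma_0^2/(1-\Delta)+864\Delta\}+864\Delta\le\sigma_0^2+C\Delta .$$
Theorem 1 and $\sigma_\delta\ge\sigma_0$ give the MSE bound.

(b) Like Carpentier and Munos (2012), we combine a noisy region with rare-event strata. To cover the actual MSE of arbitrary estimators, we use a sparse prior and a van Trees argument (Gill and Levit 1995).

*Reduction.* For an integer $s\in[1,p/2]$ and $R'\in[1,R]$, let $\Delta'=\{R'^2(s/n)^\gamma\}^{1/(2+\gamma)}$. We prove a lower bound $c\Delta'$ whenever $\Delta'\le c_0$, where $c_0=c_0(\gamma)$ is small.

This suffices. At $(s,R')=(\lfloor p/2\rfloor,R)$ we have $\Delta'\ge\Delta/2$. At $(1,1)$ we have $\Delta'\le c_0$ for $n\ge n_1$. Further, $\Delta'$ is continuous in $R'$ and at most doubles when $s$ increases by one. So if the first choice has $\Delta'>c_0$, some other choice has $\Delta'\in[c_0/2,c_0]$.

*Proposals.* Divide $[0,1]$ into intervals $I_0,\dots,I_s$ of lengths $w_0,\dots,w_s$, where
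$$w_1=\dots=w_s=w=\lfloor p/(2s)\rfloor/p\in[1/(4s),1/(2s)].$$
Then $w_0\in[1/2,3/4]$. Take $pw_j$ copies of the uniform density on $I_j$, so that $\bar q=1$. Let $\bar\pi_j$ and $\mathrm{sd}_j$ be the mean and standard deviation of $\pi$ on $I_j$. For every $\alpha$, an optimal coefficient for each copy is $\bar\pi_j/p$. Optimizing $\alpha$ then gives
$$\sigma_0=\sum_jw_j\,\mathrm{sd}_j,\qquad p\|\beta\|^2=\sum_jw_j\bar\pi_j^2 .$$

*Prior.* Let $\kappa=2048^{-2}$. Define positive numbers $\tau,H,\xi$ by
$$H^2=R'^2\tau^{\gamma-1}/2,\qquad\xi=H\sqrt\tau,\qquad s/(n\tau)=\sqrt\kappa\,\xi .$$
Solving gives $\xi=2^{-1/2}(2/\kappa)^{\gamma/(4+2\gamma)}\Delta'$ and $\tau^\gamma\le2\xi^2$. For small $c_0$, therefore, $\xi\le1$ and $\tau\le1/2$.

Draw $\vartheta$ from the density $g(\vartheta)\propto(\vartheta-\frac14)^2(\frac34-\vartheta)^2$ on $[\frac14,\frac34]$. Independently, draw $b_1,\dots,b_s$ iid Bernoulli$(\kappa)$. Split each interval into $N\ge n$ equal cells. Given $(\vartheta,b)$, let $\pi$ take independent constant values on the cells. These are Bernoulli$(\vartheta)$ in $I_0$, and $H$ times Bernoulli$(b_j\tau)$ in $I_j$.

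Put $v=\vartheta(1-\vartheta)$ and $z=wH\tau$. As $N\to\infty$, $Z$ and $\sigma_0$ converge in probability to
$$Z^\circ=w_0\vartheta+z\sum_jb_j,\qquad\sigma^\circ=w_0\sqrt v+w\xi\sqrt{1-\tau}\sum_jb_j\le\tfrac78 .$$
Using $(x+x')^2\le x^2+2x'$ for nonnegative $x,x'$ with $x+x'\le1$, we find
$$E(\sigma^\circ)^2\le w_0^2Ev+\kappa\xi.\tag{A.14}$$

With probability tending to one, $\sigma_0\le1$ and at most a fraction $2\tau$ of the cells in each $I_j$, $j\ge1$, are nonzero. On this event $p\|\beta\|^2\le\max(1,4H^2\tau^2)\le R^2$. In (4), take the step function equal to 1 on $I_0$ and to either $H^2$ or 0 elsewhere. This gives
$$K(t)\le w_0t+(1-w_0)H^2\min(t,2\tau)\le R^2t^\gamma\qquad(t\le1).$$
So the problem belongs to $\mathcal F(p,R,\gamma)$ on this event.

Clip $\tilde Z$ to $[0,1+H]$, which cannot increase its error. All quantities are then bounded uniformly in $N$. It is thus enough to bound $nE(\tilde Z-Z^\circ)^2-E(\sigma^\circ)^2$ from below, uniformly in $N$.

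*Bayes risk.* Condition on the procedure's internal randomness. Revisiting a cell gives no information, so we may assume that every evaluation uses a new cell. Let $N_j$ count the evaluations in $I_j$, and let $N_+=n-N_0$. The likelihood factors over the intervals, so $\vartheta,b_1,\dots,b_s$ are independent given the data. Hence
$$E(\tilde Z-Z^\circ)^2\ge w_0^2E\,\mathrm{var}(\vartheta\mid\text{data})+z^2\sum_jE\,\mathrm{var}(b_j\mid\text{data}).\tag{A.15}$$

Let $S$ count the ones seen in $I_0$, and put $T=S-N_0\vartheta+(vg)'/g$. For the posterior mean $\hat\vartheta$, integration by parts along each of the finitely many data paths gives $E\{(\hat\vartheta-\vartheta)T\}=Ev$. Given the parameters, $S-N_0\vartheta$ is a sum of martingale differences. Therefore $ET^2=E(N_0v)+C_1$, where $C_1=E\{(vg)'/g\}^2$ is a finite numerical constant. Since $v\ge3/16$, Cauchy–Schwarz gives
$$nE\,\mathrm{var}(\vartheta\mid\text{data})\ge\frac{n(Ev)^2}{nEv-\frac3{16}EN_++C_1}\ge Ev+\frac{3EN_+}{16n}-\frac{C_1}n.\tag{A.16}$$

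For $j\ge1$, let $B_j$ be the event that $N_j\le1/\tau$ and only zeros were seen in $I_j$. On $B_j$, the posterior odds of $b_j=1$ are $\kappa(1-\tau)^{N_j}/(1-\kappa)\in[\kappa/4,1]$. So the posterior variance is at least $\kappa/16$ there. By Markov's inequality,
$$\sum_j\Pr(B_j)\ge s(1-\kappa)-\tau EN_+\ge s/2-\tau EN_+ .$$

If $EN_+\ge s/(4\tau)$, the middle term on the right of (A.16), multiplied by $w_0^2$, is at least $3\sqrt\kappa\,\xi/256$. Otherwise, $n$ times the last term of (A.15) is at least
$$\frac{nz^2\kappa s}{64}\ge\frac{\kappa\xi^2n\tau}{1024\,s}=\frac{\sqrt\kappa\,\xi}{1024}.$$
Both bounds are at least $2\kappa\xi$. With (A.14),
$$nE(\tilde Z-Z^\circ)^2-E(\sigma^\circ)^2\ge\kappa\xi-C_1/n .$$
Finally, $1/n\le\Delta'^3\le c_0^2\Delta'$. For small $c_0$, the right side is at least $c\Delta'$. □

**Proof of Theorem 5.** We first extend Theorem 2(a) to small perturbations. Suppose the algorithm is run on deterministic integrands $\pi_n$ that satisfy (C1), with $y_n=\pi_n/\bar q$ and $P(y_n-y)^2=o(\delta)$.

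Uniformly on $\Theta_\delta$, this changes $\phi_\theta$ by a function whose squared $L^2(Q_\alpha)$ norm is at most $P(y_n-y)^2/\delta\to0$. For $A=\{|y|\le B\}$, the function $K_A$ computed from $y_n$ is at most $2B^2t+2P(y_n-y)^2$. Lemma 3 and Minkowski's inequality therefore give (A.11), with $V_B$ and $\sigma_0$ computed from the limiting integrand. The rest of that proof applies, and by (A.8) the change in $\phi_\theta$ contributes $o_p(\sqrt n)$ to each $H_j$. Thus $\sqrt n(\hat Z-\int\pi_n)$ has the same normal limit.

Now $\tilde\mu-\mu$ and $\tilde Z-Z$ are $O_p(n^{-1/3})$. Since $\delta\sqrt n\to\infty$, we have $(\tilde\mu-\mu)^2=o_p(\delta)$. Conditionally on the $n'$ extra points, the preceding argument applies to $(h-\tilde\mu)\pi$, with limiting integrand $(h-\mu)\pi$. The integral of the former is $I=Z(\mu-\tilde\mu)$, and
$$\hat\mu-\mu=(\tilde\mu-\mu)(1-Z/\tilde Z)+(\hat I-I)/\tilde Z .$$
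The first term is $O_p(n^{-2/3})$. Since $n'/n\to0$, Slutsky's theorem completes the proof. □

## REFERENCES

Avramidis, A. N., and Wilson, J. R. (1993), "A Splitting Scheme for Control Variates," *Operations Research Letters*, 14, 187–198.

Borsos, Z., Curi, S., Levy, K. Y., and Krause, A. (2019), "Online Variance Reduction With Mixtures," arXiv:1903.12416.

Bousquet, O., and Elisseeff, A. (2002), "Stability and Generalization," *Journal of Machine Learning Research*, 2, 499–526.

Carpentier, A., and Munos, R. (2012), "Minimax Number of Strata for Online Stratified Sampling Given Noisy Samples," arXiv:1205.4095.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

He, H. Y., and Owen, A. B. (2014), "Optimal Mixture Weights in Multiple Importance Sampling," arXiv:1411.3954.

Henderson, S. G., and Pasupathy, R. (2026), "Combining Control Variates and Likelihood Ratios for Variance Reduction in Simulation," arXiv:2611.40226.

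Hesterberg, T. (1995), "Weighted Average Importance Sampling and Defensive Mixture Distributions," *Technometrics*, 37, 185–194.

Hoffman, A. J. (1952), "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Koren, T., and Levy, K. Y. (2015), "Fast Rates for Exp-Concave Empirical Risk Minimization," in *Advances in Neural Information Processing Systems*, pp. 1477–1485.

Leluc, R., Portier, F., Segers, J., and Zhuman, A. (2022), "A Quadrature Rule Combining Control Variates and Adaptive Importance Sampling," arXiv:2205.11890.

Li, W., Tan, Z., and Chen, R. (2013), "Two-Stage Importance Sampling With Mixture Proposals," *Journal of the American Statistical Association*, 108, 1350–1365.

"Optimal Subsampling Beyond First Order: Pooling With a Self-Sizing Pilot" (2026), arXiv:2612.11341.

Owen, A., and Zhou, Y. (2000), "Safe and Effective Importance Sampling," *Journal of the American Statistical Association*, 95, 135–143.

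Portier, F., and Segers, J. (2019), "Monte Carlo Integration With a Growing Number of Control Variates," *Journal of Applied Probability*, 56, 1168–1186.

Tan, Z. (2004), "On a Likelihood Approach for Monte Carlo Integration," *Journal of the American Statistical Association*, 99, 1027–1036.

Veach, E., and Guibas, L. (1995), "Optimally Combining Sampling Techniques for Monte Carlo Rendering," in *Proceedings of SIGGRAPH '95*, pp. 419–428.
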